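# DIMENSION-FREE CONVERGENCE RATES FOR BLOCK CHAOTIC AND ASYNCHRONOUS ALGORITHMS WITH REGULATED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su proved that the block iterations

$$x_k=Q_{j_k}(x_{k-1})\qquad\text{and}\qquad x_k=\alpha_{j_k}x_{k-1}+(1-\alpha_{j_k})Q_{j_k}(x_{\tau(k)})$$

converge for finite consistent linear systems. We work in a Hilbert space and allow any steps, possibly nonlinear, which reduce the error within their block by a factor $\gamma<1$. If every $T$ consecutive steps use all blocks, both iterations converge in norm. The squared distance from $x_k$ to the solution set of each block is $O(k^{-\theta})$, uniformly in the dimension and in the angles between the blocks. The squared error has the same rate under a source condition. For fixed $\gamma$, the exponent $\theta$ is of order $1/T$ in general and of order $1/\log T$ for periodic controls. For the first iteration with two blocks, $\theta=1-\gamma^2$ in any order, if consecutive repetitions are counted once. For the first iteration and this class of steps, the last exponent is exact, and the two orders are optimal when the number of blocks may grow with $T$.

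## §1. Introduction

Let a consistent linear system be given in $p$ blocks:

$$R_j^*x=f_j,\qquad j=1,\dots,p. \tag{1.1}$$

Here $x$ lies in a Hilbert space $H$, and $R_j$ is a bounded operator from a Hilbert space into $H$ with closed range $V_j$. The blocks may overlap, and $V_1+\dots+V_p$ need not be closed. We seek the solution $x^*$ nearest to a starting vector $x_0$.

For $H=\mathbb C^m$, Su [1, Theorems 2.5, 2.6 and 3.1] showed that a chaotic and an asynchronous algorithm converge to $x^*$. Each step treats one block inexactly, by a splitting or by a nonlinear "pseudocontracting" correction. No rate is given. Convergence for nonlinear paracontractions is proved in [2], and weak convergence of a related asynchronous scheme in Hilbert space in [3]. Geometric rates for projection methods [4] depend on the angles between the $V_j$, so they deteriorate when an ill-posed problem is discretized more finely.

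More is known when each step is an exact projection. The iterates then converge in norm for regulated controls [5], but for three subspaces in arbitrary order they may not [6]. For the cyclic order, Borodin and Kopecká [7] found a polynomial rate under the *source condition* $x_0-x^*\in V_1+\dots+V_p$. Reich and Zalas [8] obtained the optimal rate $O(1/k)$ for the squared error. Recent bounds for the cyclic Kaczmarz method are in [9]. The $O(1/k)$ theory concerns powers of one linear operator, and it covers neither changing orders nor nonlinear steps.

We prove bounds of order $k^{-\theta}$ for both of Su's algorithms. The system enters $\theta$ only through the factor $\gamma$ by which a step reduces the error in its own block. For the chaotic algorithm, with $\kappa=(1+\gamma)/(1-\gamma)$, the results are as follows.

| Control | Exponent proved | No general bound has an exponent above |
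|---|---|---|
| $T$-regulated | $1/(2\kappa T+1)$ | $1400/T$, for $T\ge600$ |
| $T$-periodic | $\min\{\frac12,\ \frac{\ln(1/\gamma)}{6\ln 4T}\}$ | $(4+o(1))\frac{\ln(80/\gamma)}{\ln T}$, as $T\to\infty$ |
| two blocks, any order, $k$ counting runs | $1-\gamma^2$ | $1-\gamma^2$ |

The last column refers to the whole class of steps with factor $\gamma$, and its first two examples use on the order of $T$ blocks. Thus inexact steps alone destroy the classical exponent $1$. The loss is logarithmic in $T$ for a fixed order, but linear in $T$ when the order changes.

The first rate adapts an argument of DeVore and Temlyakov [10], whose method was applied to projections in [7]. To our knowledge, the other two rates and the three examples are new. Section 2 proves these results for the error iterations, and Section 3 applies them to (1.1).

## §2. Rates for Block Pseudocontracting Iterations

Let $H$ be real or complex, and let $\Pi_j$ be the orthogonal projection onto the closed subspace $V_j$. Fix $0<\gamma<1$ and an integer $T\ge2$. A control $\{j_k\}$ is *admissible* if each of $1,\dots,p$ occurs infinitely often. It is *$T$-regulated* if each occurs among any $T$ consecutive terms, and *$T$-periodic* if in addition $j_{k+T}=j_k$.

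We call $e_0,e_1,\dots$ a *$\gamma$-orbit* if

$$e_k-e_{k-1}\in V_{j_k},\qquad \|\Pi_{j_k}e_k\|\le\gamma\|\Pi_{j_k}e_{k-1}\|. \tag{2.1}$$

Put $a_k=\Pi_{j_k}e_{k-1}$ and $b_k=\Pi_{j_k}e_k$. Then

$$e_k=e_{k-1}-a_k+b_k,\qquad \|e_{k-1}\|^2-\|e_k\|^2=\|a_k\|^2-\|b_k\|^2\ge\kappa^{-1}(\|a_k\|+\|b_k\|)^2. \tag{2.2}$$

An exact projection is the case $b_k=0$. Our aim is the pair of estimates

$$\max_j\|\Pi_je_k\|\le\sqrt\varepsilon\,\|e_0\|,\qquad \|e_k\|\le\Big\|e_0-\sum_jv_j\Big\|+\sqrt\varepsilon\sum_j\|v_j\|\quad\text{for all }v_j\in V_j. \tag{2.3}$$

An orbit is *elementary* if $e_0$ is a unit vector of one of the $V_j$.

**Lemma 2.1.** *Suppose $\|e_k\|^2\le\varepsilon$ for all elementary $\gamma$-orbits with control $j_1,\dots,j_k$ or $j_k,\dots,j_1$. Then every $\gamma$-orbit with control $j_1,\dots,j_k$ satisfies (2.3).*

*Proof.* Given the orbit, let $\Gamma_m$ be the linear map which sends $a_m$ to $b_m$ and vanishes on $a_m^\perp$. Then $\Gamma_m=\Pi_{j_m}\Gamma_m\Pi_{j_m}$ and $\|\Gamma_m\|\le\gamma$. Put $M_m=I-\Pi_{j_m}+\Gamma_m$ and $\Phi=M_k\cdots M_1$, so that $e_k=\Phi e_0$.

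Applying $M_1,\dots,M_k$ to any vector produces a $\gamma$-orbit. Applying $M_k^*,\dots,M_1^*$ produces one with the reversed control. Hence $\|\Phi\|\le1$, $\|\Phi\Pi_j\|\le\sqrt\varepsilon$ and $\|\Pi_j\Phi\|=\|\Phi^*\Pi_j\|\le\sqrt\varepsilon$. This gives (2.3). ∎

The hypotheses of the next three theorems are preserved by reversal. So in their proofs it suffices to bound $\|e_k\|^2$ for an elementary orbit.

**Theorem 2.2.** *For a $T$-regulated control, every $\gamma$-orbit satisfies (2.3) for all $k\ge1$ with*

$$\varepsilon=2k^{-\theta},\qquad\theta=\theta_{\rm reg}(T):=\frac1{2\kappa T+1}.$$

*Proof.* Put $K=\kappa T$, $n=\lfloor k/T\rfloor$ and $E_i=\|e_{iT}\|^2$. Assume first that $n\ge1$ and $E_n>0$. For $0\le i<n$ let

$$\ell_i=\sum_{m=iT+1}^{(i+1)T}(\|a_m\|+\|b_m\|),\qquad s_0=1,\qquad s_{i+1}=s_i+\ell_i.$$

By (2.2) and the Cauchy–Schwarz inequality, $E_i-E_{i+1}\ge\ell_i^2/K$.

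Each $j$ equals $j_m$ for some $m$ in this window. Hence $\|\Pi_je_{iT}\|\le\|a_m\|+\|e_{m-1}-e_{iT}\|\le\ell_i$. Also $e_{iT}$ is a sum of vectors from the spaces $V_j$ whose norms add up to at most $s_i$. Taking the inner product of this sum with $e_{iT}$ gives $E_i\le s_i\ell_i$.

There are two consequences. First,

$$E_{i+1}\le E_i\Big(1-\frac{\ell_i}{Ks_i}\Big)\le E_i\Big(\frac{s_i}{s_{i+1}}\Big)^{1/K},$$

so $E_n^{2K}\le s_n^{-2}$. Second, $E_i-E_{i+1}\ge E_i^2/(Ks_n^2)$. Thus $1/E_{i+1}-1/E_i\ge1/(Ks_n^2)$, and $E_n\le Ks_n^2/n$. Multiplying the two bounds gives $E_n^{2K+1}\le K/n$.

Since $n\ge k/(2T)$, we obtain $\|e_k\|^2\le(2KT/k)^\theta$. This is trivially true if $n=0$ or $E_n=0$. Finally, $2KT\le2K^2\le2^{2K+1}$. ∎

For a periodic control we regard the $b_m$ as the inputs of a linear system and the $a_m$ as its outputs. We then use the small-gain argument of control theory [11] with growing weights.

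Stop an elementary orbit at time $k$ and continue it by exact projections, so that $b_m=0$ for $m>k$. Put $b_0=e_0$ and $a_0=0$. The continued orbit tends to zero by Theorem 2.2, so (2.2) gives

$$\|e_k\|^2=\sum_{m>k}\|a_m\|^2. \tag{2.4}$$

We also need the theorem of Crouzeix and Palencia [12]: for a bounded operator $W$ on a complex Hilbert space and a polynomial $f$, the norm $\|f(W)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $W$. The use of the numerical range for products of projections goes back to [13]. The treatment of power weights below follows Stein [14].

**Theorem 2.3.** *For a $T$-periodic control, every $\gamma$-orbit satisfies (2.3) for all $k\ge1$ with*

$$\varepsilon=\gamma^{-2}k^{-\theta},\qquad\theta=\theta_{\rm per}(T):=\min\Big\{\frac12,\ \frac{\ln(1/\gamma)}{6\ln4T}\Big\}.$$

*Proof.* After complexification we may assume that $H$ is complex.

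1) Let $W$ be a product of $T$ projections $I-\Pi_j$ in which every $j$ occurs. For a unit vector $y$, let $y=y_0,y_1,\dots,y_T=Wy$ be the successive images, and put $d_i=y_{i-1}-y_i$. Then $d_i\perp y_i$ and $\sum\|d_i\|^2=1-\|Wy\|^2$. So $z=\langle Wy,y\rangle$ satisfies

$$|1-z|=\Big|\sum_{h\le i}\langle d_i,d_h\rangle\Big|\le\frac{T+1}2(1-\|Wy\|^2)\le(T+1)(1-|z|).$$

For $n\ge1$ we have $r^n(1-r)\le1/(\mathrm en)$ on $[0,1]$. The theorem of [12] therefore gives $\|(I-W)W^n\|\le(T+1)/n$.

Moreover $\|\Pi_jy\|\le\sum\|d_i\|$. By homogeneity, every $y\in H$ satisfies

$$\|\Pi_jy\|^2\le T(\|y\|^2-\|Wy\|^2)\le2T\|(I-W)y\|\,\|y\|.$$

Replacing $y$ by $W^ny$, we obtain

$$\|\Pi_jW^n\|^2\le2T(T+1)/n\le3T^2/n. \tag{2.5}$$

2) Let $j_0$ be an index with $e_0\in V_{j_0}$; it need not fit the periodic pattern. By (2.2), $a_m=\sum_{0\le l<m}G_{ml}b_l$, where

$$G_{ml}=\Pi_{j_m}(I-\Pi_{j_{m-1}})\cdots(I-\Pi_{j_{l+1}})\Pi_{j_l}.$$

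The two identities in (2.2) hold for arbitrary inputs $b_l\in V_{j_l}$, and they give $\sum\|a_m\|^2\le\sum\|b_m\|^2$. Thus the strictly lower triangular matrix $G=(G_{ml})$ is a contraction on $\ell^2(H)$.

Let $n=\lfloor(m-l-1)/(2T)\rfloor$. If $n\ge1$, apply (2.5) to the leftmost $nT$ middle factors of $G_{ml}$, and to the adjoint of the rightmost $nT$. This gives $\|G_{ml}\|\le3T^2/n$, while $m-l\le4Tn$. If $n=0$, then $m-l\le2T$ and $\|G_{ml}\|\le1$. In both cases

$$\|G_{ml}\|\le12T^3/(m-l).$$

3) Let $\Lambda=\operatorname{diag}(1,2,3,\dots)$, and write $\mu=m+1$, $\lambda=l+1$. For $\lambda<\mu$ we have $1-(\lambda/\mu)^{1/4}\le(\mu-\lambda)/\mu$. So the $(m,l)$ entry of $\Lambda^{1/4}G\Lambda^{-1/4}-G$ has norm at most $12T^3\mu^{-3/4}\lambda^{-1/4}$. Now

$$\sum_{\lambda<\mu}\mu^{-3/4}\lambda^{-1/4}\lambda^{-1/2}\le4\mu^{-1/2},\qquad\sum_{\mu>\lambda}\mu^{-3/4}\lambda^{-1/4}\mu^{-1/2}\le4\lambda^{-1/2}.$$

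Schur's test gives $\|\Lambda^{1/4}G\Lambda^{-1/4}\|\le1+48T^3\le(4T)^3$. Apply the three lines theorem to the finite sections of $\Lambda^zG\Lambda^{-z}$ on $0\le\operatorname{Re}z\le1/4$. It yields

$$\|\Lambda^{\theta/2}G\Lambda^{-\theta/2}\|\le(4T)^{6\theta}\le1/\gamma.$$

4) For the continued orbit it follows that

$$\sum_{m\ge1}(m+1)^\theta\|a_m\|^2\le\gamma^{-2}\sum_{m=0}^k(m+1)^\theta\|b_m\|^2\le\gamma^{-2}+\sum_{m=1}^k(m+1)^\theta\|a_m\|^2.$$

Cancel the terms with $m\le k$ and use (2.4). The result is $k^\theta\|e_k\|^2\le\gamma^{-2}$. ∎

For two blocks the right weights are explicit. Put

$$g=\gamma^2,\qquad c_0=1,\qquad c_n=\prod_{i=1}^n\Big(1-\frac{1-g}i\Big),\qquad\text{so that}\quad\sum_{n\ge0}c_nz^n=(1-z)^{-g}.$$

We have $c_1=g$. For $i\ge2$, the $i$th factor lies between $(1-1/i)^{1-g}$ and $\exp(-(1-g)/i)$. Hence

$$gn^{g-1}\le c_n\le2g(n+1)^{g-1},\qquad n\ge1. \tag{2.6}$$

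A *run* of a control is a maximal string of equal consecutive indices.

**Theorem 2.4.** *Let $p=2$, and let $j_1,\dots,j_k$ be any control with $n$ runs. Then every $\gamma$-orbit satisfies (2.3) with $\varepsilon=4n^{-(1-\gamma^2)}$.*

*Proof.* A run is itself a step of type (2.1), so we may assume that the control alternates. If $e_0\in V_{j_1}$, then $e_1\in V_{j_1}$ and $\|e_1\|\le1$, and we restart from $e_1$. It therefore suffices to prove

$$\|e_n\|^2\le4(n+1)^{g-1}$$

when $e_0$ is a unit vector of the subspace that is not used first. The case $n=0$ is trivial.

Regard $a_m$ and $b_m$ as elements of the external direct sum $V_1\oplus V_2$. On this space $D(v_1,v_2)=(\Pi_1v_2,\Pi_2v_1)$ is a self-adjoint contraction. Since $\Pi_{j_{m+1}}e_{m-1}=b_{m-1}$, (2.2) gives $a_{m+1}=b_{m-1}+D(b_m-a_m)$. This also holds for $m=0$ with $b_{-1}=0$. For $a(z)=\sum_{m\ge0}a_{m+1}z^m$ and $b(z)=\sum_{m\ge0}b_mz^m$ it reads

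$$(I+zD)\,a(z)=(zI+D)\,b(z). \tag{2.7}$$

Let $w_m=1/c_m$. The space of scalar power series with squared norm $\sum w_m|u_m|^2$ has reproducing kernel $(1-z\bar\zeta)^{-g}$. We claim that multiplication by $\phi(z)=(z+r)/(1+rz)$ has norm at most $g^{-1/2}$ on this space, for every $r\in[-1,1]$.

For $r=\pm1$ we have $\phi=\pm1$. For $|r|<1$ we use the standard criterion [15]: the claim holds if and only if $(g^{-1}-\phi(z)\overline{\phi(\zeta)})(1-z\bar\zeta)^{-g}$ is a positive semidefinite kernel. With $t=\phi(z)\overline{\phi(\zeta)}$, this kernel equals

$$(1-r^2)^g(1+rz)^{-g}(1+r\bar\zeta)^{-g}\,(g^{-1}-t)(1-t)^{-g}.$$

The Taylor coefficients of $(g^{-1}-t)(1-t)^{-g}$ are nonnegative, because $c_m\ge gc_{m-1}$. This proves the claim.

By the spectral theorem, $D$ is unitarily equivalent to multiplication by a function with values in $[-1,1]$. Apply the claim pointwise to (2.7) and integrate. For the orbit continued by exact projections after time $n$, we get

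$$\sum_{m\ge1}w_{m-1}\|a_m\|^2\le\frac1g\sum_{m=0}^nw_m\|b_m\|^2\le\frac1g+\sum_{m=1}^nw_m\|a_m\|^2.$$

By (2.6), $0\le w_m-w_{m-1}=(1-g)w_m/m\le(1-g)/g$. By (2.1) and (2.2), $(1-g)\sum\|a_m\|^2\le1$. Together with (2.4), these give $w_n\|e_n\|^2\le2/g$. Now (2.6) completes the proof. ∎

We turn to optimality. The next lemma is a quantitative form of Pancharatnam's geometric phase [16]. We write $\mathrm i$ for the imaginary unit.

**Lemma 2.5.** *Let $q\ge4$, $|\varphi|\le\pi$, and let $\psi_0\in\mathbb C^2$ be a unit vector. There are unit vectors $\psi_1,\dots,\psi_q=\psi_0$ such that successive projection onto $\mathbb C\psi_1,\dots,\mathbb C\psi_q$ multiplies $\psi_0$ by $\varrho\,\mathrm e^{\mathrm i\varphi}$, where*

$$0\le1-\varrho\le1-\varrho^2\le\pi^2|\varphi|/q.$$

*Successive projection onto $\mathbb C\psi_{q-1},\dots,\mathbb C\psi_0$ multiplies $\psi_0$ by $\varrho\,\mathrm e^{-\mathrm i\varphi}$. If $\varphi\ne0$, then $\psi_0$ and $\psi_1$ are linearly independent.*

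*Proof.* By conjugation and a unitary change of basis, we may assume $\varphi\ge0$ and choose $\psi_0$ freely. Take $\psi_l=(\sqrt{1-s},\ \sqrt s\,\mathrm e^{-2\pi\mathrm il/q})$ with $0\le s\le1/2$. Each forward projection contributes the factor $\eta=1-s+s\,\mathrm e^{2\pi\mathrm i/q}$, and each backward one contributes $\bar\eta$.

As $s$ goes from $0$ to $1/2$, $q\arg\eta$ goes from $0$ to $\pi$. Choose $s$ with $q\arg\eta=\varphi$. Then $\varphi\ge q\operatorname{Im}\eta\ge4s$. Since $1-|\eta|^2=4s(1-s)\sin^2(\pi/q)$, the number $\varrho=|\eta|^q$ satisfies $1-\varrho^2\le4\pi^2s/q\le\pi^2\varphi/q$. If $\varphi\ne0$, then $s>0$, which gives the independence. ∎

**Theorem 2.6.** *In each of the following cases there are a Hilbert space, closed subspaces $V_1,\dots,V_p$, a $\gamma$-orbit with $e_0\in V_1+\dots+V_p$, and $c>0$ such that $\|e_k\|^2\ge ck^{-\theta'}$ for all $k\ge1$.*

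(a) *$T\ge600$, $p=2\lfloor T/6\rfloor$, the control is $T$-regulated, all steps are exact projections, and $\theta'=1400/T$.*

(b) *$p=T\ge802$, the control is cyclic, and $\theta'=2\ln(80/\gamma)/\ln h$, where $h=\lfloor\sqrt{(T-2)/200}\rfloor$.*

(c) *$p=2$, the control alternates, and $\theta'=1-\gamma^2$.*

*Proof.* (a) As in [6], the orbit will make quarter turns along an orthonormal sequence, with odd and even turns treated separately.

Let $q=\lfloor T/6\rfloor\ge100$. Take a real Hilbert space with orthonormal basis $u_\nu,u_\nu',u_\nu''$ $(\nu\ge1)$, and put $X_\nu=\operatorname{span}\{u_\nu,u_{\nu+1},u_\nu',u_\nu''\}$. Identify $X_\nu$ isometrically with $\mathbb C^2$ so that $u_\nu=\psi_0$ and $u_{\nu+1}=\mathrm i\psi_0$. Let $\psi_l^\nu$ and $\varrho_\nu$ be given by Lemma 2.5 for $\varphi_\nu=\pi/2^{\nu+1}$, and put $\varrho_0=1$.

The spaces $X_\nu$ of equal parity are mutually orthogonal. Define

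$$V_{\sigma,l}=\bigoplus_{\nu\equiv\sigma\ (\mathrm{mod}\ 2)}(X_\nu\ominus\mathbb C\psi_l^\nu),\qquad\sigma=0,1,\quad l=1,\dots,q.$$

Since $\psi_1^1$ and $\psi_q^1$ are independent, $e_0=u_1$ lies in $V_{1,1}+V_{1,q}$.

A *round of parity $\sigma$* consists of the forward sweep $l=1,\dots,q$ of parity $\sigma$, followed by the forward sweep and the backward sweep $l=q-1,\dots,1,q$ of the other parity. It has $3q$ steps and uses all the subspaces. So any sequence of rounds is $T$-regulated.

For $\nu\equiv\sigma$, such a round leaves the plane $\operatorname{span}\{u_\nu,u_{\nu+1}\}$ invariant. It acts there as

$$B_\nu=\varrho_\nu\operatorname{diag}(\varrho_{\nu-1}^2,\varrho_{\nu+1}^2)\,O(\varphi_\nu),$$

where $O(\varphi)$ is the rotation by $\varphi$. An even round also maps $u_1$ to a multiple of itself. By Lemma 2.5, $\|B_\nu-O(\varphi_\nu)\|\le3\pi^2\varphi_\nu/q$. Both matrices are contractions, so

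$$\|B_\nu^{2^\nu}-O(\pi/2)\|\le\frac{3\pi^3}{2q}<\frac{47}q.$$

Let stage $\nu=1,2,\dots$ consist of $2^\nu$ rounds with the parity of $\nu$. By induction, the vector after stage $\nu$ lies in $\operatorname{span}\{u_1,\dots,u_{\nu+1}\}$, and its last coordinate is at least $(1-47/q)^\nu$.

Given $k$, take $\nu=1+\lfloor\log_2k\rfloor$. Stage $\nu$ ends after time $k$, and the norms do not increase. Since $\log_2(1-t)\ge-2t$ on $[0,\frac12]$, we get $\|e_k\|^2\ge\frac14k^{-188/q}$. Finally $188/q\le1400/T$.

(b) Let $q=T-2$ and $L=h^2$, so that $h\ge2$ and $q\ge200L$. Put $S=\bigoplus_{\nu\ge1}S_\nu$ with $S_\nu=\mathbb C^{L+1}$. On $S_\nu$ define

$$U=\operatorname{diag}\big(\mathrm e^{\mathrm i(2l-L)/h^{\nu+1}}\big)_{l=0}^L,\qquad\chi_\nu=\Big(2^{-L/2}\tbinom Ll^{1/2}\Big)_{l=0}^L,\qquad A=\frac1{20}\big(h^{-\nu}\chi_\nu\chi_\nu^*+h^{-\nu-1}I\big).$$

Then $0\le A\le I$, $\|\chi_\nu\|=1$, and $\langle U^m\chi_\nu,\chi_\nu\rangle=\cos^L(m/h^{\nu+1})$.

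In $H=S\oplus S$, let $V_1$ be the range of the isometry $Jy=(A^{1/2}y,(I-A)^{1/2}y)$, and let $V_2=0\oplus S$. For each coordinate vector $u$ of $S$, apply Lemma 2.5 in $\mathbb Cu\oplus\mathbb Cu$, with $\psi_0=(u,0)$ and with the phase of $U$ at $u$. For $l=1,\dots,q$, let $V_{2+l}$ be the orthogonal sum of the complements of $\mathbb C\psi_l$ in these planes.

The exact projections belonging to $V_3,\dots,V_T$ send $(x,0)$ to $(Zx,0)$, where $Z$ is a diagonal contraction. On $S_\nu$,

$$\|Z-U\|\le\frac{\pi^2L}{qh^{\nu+1}}\le\frac1{20h^{\nu+1}}.$$

Only the step on $V_1$ will be inexact. At $(x,0)$ it replaces the component $JA^{1/2}x$ by a vector $Jy$. A full cycle then acts as

$$x\mapsto Mx+ZA^{1/2}y,\qquad M=Z(I-A). \tag{2.8}$$

It satisfies (2.1) provided that $\|y\|\le\gamma\|A^{1/2}x\|$.

Let $m\le h^\nu+h^{\nu+1}\le\frac32h^{\nu+1}$. Since $0\le\cos t\le\mathrm e^{-t^2/2}$ on $[0,\pi/2]$,

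$$\sum_{0\le i<m}\cos^L(i/h^{\nu+1})\le1+\sqrt{\pi/2}\,h^\nu\le2h^\nu.$$

As $M$ is a contraction, it follows that

$$\|M^m\chi_\nu-U^m\chi_\nu\|\le\sum_{0\le i<m}\|(M-U)U^i\chi_\nu\|\le\frac1{20}\big(2mh^{-\nu-1}+2\big)\le\frac14.$$

For $m\le h^\nu$ we also have $\cos^L(m/h^{\nu+1})\ge(1-\frac1{2L})^L\ge\frac12$. So $\|\sum_{m=1}^{h^\nu}U^m\chi_\nu\|\ge h^\nu/2$. Since $U$ is unitary,

$$\Big\|\sum_{m=1}^{h^\nu}M^{n+m}\chi_\nu\Big\|\ge\frac{h^\nu}4,\qquad0\le n\le h^{\nu+1}. \tag{2.9}$$

Run (2.8) from $x=0$ in stages. Stage $\nu$ has $h^\nu$ cycles, each with

$$y=\beta_\nu\chi_\nu,\qquad\beta_\nu=(\gamma/80)^\nu h^{-\nu/2}.$$

Since $\chi_\nu$ is an eigenvector of $A$, we have $ZA^{1/2}\chi_\nu=t_\nu M\chi_\nu$ with $t_\nu\ge(20h^\nu)^{-1/2}$. Hence, $n$ cycles after the end of stage $\nu$, the $S_\nu$-component of $x$ is $\beta_\nu t_\nu$ times the sum in (2.9). At the beginning and end of each cycle of stage $\nu+1$, this component has norm at least $(\gamma/80)^\nu/(4\sqrt{20})$. Therefore

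$$\gamma\|A^{1/2}x\|\ge\gamma\,(20h^{\nu+1})^{-1/2}\,\frac{(\gamma/80)^\nu}{4\sqrt{20}}=\beta_{\nu+1}.$$

Thus all stages after the first satisfy (2.1).

Take as $e_0$ the vector at the end of stage 1. It lies in $S_1\oplus0$, which is contained in $V_1+V_2$ because $A$ is invertible on $S_1$. Given $k$, take $\nu=1+\lfloor\log_hk\rfloor$. Stage $\nu+1$ ends after time $k$, so $\|e_k\|\ge(\gamma/80)^\nu/18$. This proves (b).

(c) On $(0,1)$ take the probability measure $d\mu=g(1-s)^{g-1}ds$, and write $r=\sqrt s$. Its moments $I_m=\int s^md\mu$ satisfy $I_m=I_{m-1}\,m/(m+g)$. Hence $c_mI_m=g/(m+g)$.

In $L^2(\mu;\mathbb R^2)$, let $V_1$ and $V_2$ consist of the pointwise multiples of $(1,0)$ and of $(-r,\sqrt{1-s})$. Identify both with $L^2(\mu)$, so that $D$ acts as multiplication by $-r$. Start with $e_0=b_0=1\in V_1$, use $V_2$ first, and prescribe $b_m=c_mr^m$.

Then $b(z)=(1-rz)^{-g}$, and (2.7) gives $a(z)=(z-r)(1-rz)^{-g-1}$. That is,

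$$a_{m+1}=\frac{c_m}g\,r^{m-1}\big(m-(m+g)s\big).$$

Square this, integrate, and use the recursion for the moments. We obtain

$$\|a_{m+1}\|^2=\frac{c_m^2I_m(m+g)}{g(m+1+g)}=\frac{c_m}{m+1+g},\qquad\|b_{m+1}\|^2=\frac{g\,c_{m+1}}{m+1+g}.$$

Since $c_{m+1}\le c_m$, this is a $\gamma$-orbit. Moreover

$$\|a_{m+1}\|^2-\|b_{m+1}\|^2=\frac{(1-g)c_m}{m+1}=c_m-c_{m+1}.$$

So $\|e_k\|^2=c_k\ge gk^{g-1}$ by (2.2) and (2.6). ∎

**Remark.** These examples also limit all bounds for matrices that are independent of the dimension. To keep the first $k$ steps, replace $V_j$ by the span of the $a_m,b_m$ with $m\le k$ and $j_m=j$, together with the summand of $e_0$ in $V_j$. They limit the first estimate in (2.3) as well, by the identity $\|\Pi_j\Phi^*\|=\|\Phi\Pi_j\|$.

We now pass to the asynchronous iteration of [1]. Fix $\alpha_1,\dots,\alpha_p\in(0,1)$. Let $\tau(k)$ be the last time before $k$ at which the index $j_k$ occurs, or $0$ if there is none. Consider

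$$e_k=\alpha_{j_k}e_{k-1}+(1-\alpha_{j_k})\hat e_k,\qquad\hat e_k-e_{\tau(k)}\in V_{j_k},\qquad\|\Pi_{j_k}\hat e_k\|\le\gamma\|\Pi_{j_k}e_{\tau(k)}\|. \tag{2.10}$$

Su studies the vectors held by the processors in a maximum norm. We use a weighted Hilbert norm instead. In it each convex combination is an orthogonal projection, as is familiar from pairwise gossip averaging.

**Theorem 2.7.** *For a $T$-regulated control, (2.10) satisfies (2.3) with $\varepsilon=2k^{-\theta_{\rm reg}(2T)}$, after both right-hand sides are multiplied by a constant depending only on $\alpha_1,\dots,\alpha_p$. For a $T$-periodic control the same holds with $\varepsilon=\gamma^{-2}k^{-\theta_{\rm per}(2T)}$.*

*Proof.* Put $\mu_0=1$, $\mu_j=(1-\alpha_j)/\alpha_j$ and $\sigma=\sum_{i=0}^p\mu_i$. Give $H^{p+1}$ the squared norm $\sum_{i=0}^p\mu_i\|\xi_i\|^2$. Let $\iota_iv$ be the vector with $v$ in place $i$ and zeros elsewhere. Define

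$$\mathcal V_j=\iota_jV_j,\qquad\mathcal W_j=\{\iota_jv-\mu_j\iota_0v:\ v\in H\},\qquad j=1,\dots,p.$$

Then $\mathcal W_j^\perp=\{\xi:\xi_0=\xi_j\}$. The orthogonal projection onto this space replaces both $\xi_0$ and $\xi_j$ by $\alpha_j\xi_0+(1-\alpha_j)\xi_j$.

Let $\xi^k_0=e_k$. For $j\ge1$ let $\xi^k_j=e_m$, where $m\le k$ is the last time with $j_m=j$, or $m=0$ if there is none. By (2.10), $\xi^k$ arises from $\xi^{k-1}$ by a step (2.1) for $\mathcal V_{j_k}$, followed by the exact step for $\mathcal W_{j_k}$. This is a $\gamma$-orbit for $2p$ subspaces. Its control is $2T$-regulated or $2T$-periodic, respectively, so Theorem 2.2 or 2.3 applies to it.

For $v\in V_j$ we have

$$\iota_0v=\mu_j^{-1}\big[\iota_jv-(\iota_jv-\mu_j\iota_0v)\big],\qquad(v,\dots,v)=\sigma\,\iota_0v+\sum_{i=1}^p(\iota_iv-\mu_i\iota_0v).$$

So both vectors are sums of elements of the $2p$ subspaces with total norm at most $C\|v\|$, where $C$ depends only on the $\alpha_i$. The first estimate follows from $\langle e_k,v\rangle=\langle\xi^k,\iota_0v\rangle$ and $\|\xi^0\|=\sqrt\sigma\|e_0\|$. The second follows from $\xi^0=(e_0,\dots,e_0)$ and $\|e_k\|\le\|\xi^k\|$. ∎

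## §3. Algorithms

We return to (1.1). Let $F_j$ be the solution set of its $j$th block, and write $r=f_j-R_j^*x$. The two steps of [1], with wider ranges of $\omega$, are

$$Q_j(x)=x+\omega R_jC_j^{-1}r,\qquad0<\omega\le1, \tag{3.1a}$$

$$Q_j(x)=x+\omega\frac{\|r\|^2}{\|R_jr\|^2}R_jr,\qquad0<\omega<2. \tag{3.1b}$$

In (3.1a), $C_j$ is bounded and $C_j+C_j^*-R_j^*R_j\ge\delta_jI$ for some $\delta_j>0$. In (3.1b), $Q_j(x)=x$ if $r=0$.

Put $e=x-x^*$ and $e'=Q_j(x)-x^*$. Then $e'-e\in V_j$ and $\operatorname{dist}(x,F_j)=\|\Pi_je\|$. Since $V_j$ is closed, $\|r\|\ge\sigma_j\|\Pi_je\|$ for some $\sigma_j>0$. For matrices, $\sigma_j$ is the least nonzero singular value of $R_j$.

In (3.1a), with $y=C_j^{-1}r$,

$$\|\Pi_je\|^2-\|\Pi_je'\|^2=\omega\langle(C_j+C_j^*-\omega R_j^*R_j)y,y\rangle\ge\frac{\omega\delta_j\sigma_j^2}{\|C_j\|^2}\|\Pi_je\|^2.$$

In (3.1b), for $r\ne0$,

$$\|\Pi_je\|^2-\|\Pi_je'\|^2=\omega(2-\omega)\frac{\|r\|^4}{\|R_jr\|^2}\ge\omega(2-\omega)\frac{\sigma_j^2}{\|R_j\|^2}\|\Pi_je\|^2.$$

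So both steps satisfy (2.1) with a $\gamma<1$ determined by the individual blocks, as in [1, Lemma 2.1 and Theorem 2.4]. The type of step, $\omega$ and $C_j$ may change during the iteration, provided that one $\gamma$ serves for all steps.

**Block Chaotic Algorithm:**

$$x_k=Q_{j_k}(x_{k-1}). \tag{3.2}$$

**Block Asynchronous Algorithm:**

$$x_k=\alpha_{j_k}x_{k-1}+(1-\alpha_{j_k})Q_{j_k}(x_{\tau(k)}),\qquad0<\alpha_j<1. \tag{3.3}$$

**Theorem 3.1.** *Let (1.1) be consistent, let each $R_j$ have closed range, and let all steps satisfy (2.1) with a common $\gamma\in(0,1)$. If the control is $T$-regulated, then for every $x_0\in H$ both algorithms converge in norm to $x^*$. For all $k\ge1$,*

$$\max_j\operatorname{dist}(x_k,F_j)^2\le Ck^{-\theta}\|x_0-x^*\|^2, \tag{3.4}$$

*and, whenever $x_0-x^*=\sum_jv_j$ with $v_j\in V_j$,*

$$\|x_k-x^*\|^2\le Ck^{-\theta}\Big(\sum_j\|v_j\|\Big)^2. \tag{3.5}$$

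*The constants can be chosen as follows, where $C_\alpha$ depends only on $\alpha_1,\dots,\alpha_p$.*

| Control | Algorithm (3.2) | Algorithm (3.3) |
|---|---|---|
| $T$-regulated | $C=2,\ \theta=\theta_{\rm reg}(T)$ | $C=C_\alpha,\ \theta=\theta_{\rm reg}(2T)$ |
| $T$-periodic | $C=\gamma^{-2},\ \theta=\theta_{\rm per}(T)$ | $C=C_\alpha\gamma^{-2},\ \theta=\theta_{\rm per}(2T)$ |

*If $p=2$, then (3.2) converges in norm to $x^*$ for every admissible control. In that case (3.4) and (3.5) hold with $Ck^{-\theta}$ replaced by $4n^{-(1-\gamma^2)}$, where $n$ is the number of runs in $j_1,\dots,j_k$.*

*Proof.* The errors $e_k=x_k-x^*$ satisfy (2.1) for (3.2), and (2.10) for (3.3). Theorems 2.2–2.4 and 2.7 give (3.4) and (3.5).

Since $x^*$ is the solution nearest to $x_0$, the vector $e_0$ is orthogonal to $\bigcap_jV_j^\perp$. So it lies in the closure of $V_1+\dots+V_p$. In the second estimate of (2.3), first let $k\to\infty$ and then let $\sum v_j$ approach $e_0$. This gives $e_k\to0$. ∎

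**Remark.** In $\mathbb C^m$ the source condition always holds, and $x^*$ is the limit identified in [1, Theorem 3.1]. For $p\ge3$ and a merely admissible control we claim no rate. In that setting norm convergence can fail in infinite dimension, even for exact projections [6, Theorem 2.6].

**Remark.** Let $R_j$ be the inclusion of $V_j$. The exact projections in Theorem 2.6(a) are then steps (3.1a) with the fixed choice $C_j=\omega I$, $\frac12<\omega<1$. So the order $1/T$ is optimal for the chaotic algorithm exactly as it is defined in [1]. The orbits in (b) and (c) consist of steps (3.1a) with $\omega=1$ and varying splittings $C_j=(I-\Gamma_k)^{-1}$ on $V_j$, where $\Gamma_k$ is as in Lemma 2.1. We have not shown that (3.1b) attains these two lower bounds, and we prove no lower bound for (3.3).
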